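# Leverage and learnable estimands under the implicit design of linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a researcher who accepts the design behind a regression replace its weights with weights of her own choosing? Regressing an outcome on a binary treatment and controls is justified by design when the propensity score is linear in the controls. This paper studies what else can be learned under that assumption, in a finite population of $n$ units with independent assignment, strict overlap, and bounded but otherwise arbitrary potential outcomes. For *every* matrix of controls that includes a constant, we bound the minimax error for the average treatment effect above and below by $n^{-1/2}$ plus the share of units whose leverage exceeds a multiple of $1/\log n$. Apart from constants, the two bounds differ only in that multiple and by a factor $n^{\epsilon}$, with $\epsilon$ arbitrarily small. Root-$n$ estimation is thus possible with a small multiple of $n/\log n$ controls if leverage is evenly spread. Once the number of controls grows faster than $n/\log n$, no estimator attains any polynomial rate, whatever the controls are. The lower bound also holds for probit designs. With proportionally many controls that stay well conditioned when a small share of units is deleted, we find the exact minimax exponent for every bounded weighting by the propensity score $\pi$. It is positive exactly when the weights equal the regression's weights $\pi(1-\pi)$ times an entire function of finite order.

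## 1. Introduction

Applied researchers routinely estimate causal effects from the regression

$$Y_i=\tau W_i+x_i'\beta+\epsilon_i, \tag{1.1}$$

where $W_i$ is a binary treatment and $x_i$ is a long list of controls and fixed effects. The usual defense is that treatment is as good as random given the controls. Chen (2024) works out what this defense commits the researcher to. Absent restrictions on potential outcomes, the population coefficient is a causal contrast if and only if the propensity score $\pi_i$ is linear in $x_i$ (see also Blandhol *et al.*, 2022). That is the regression's *implicit design*. Its *implicit estimand* averages treatment effects with weights $\pi_i(1-\pi_i)$ (Angrist, 1998).

These weights are often criticized, since the population they describe need not be one that anybody cares about (Aronow and Samii, 2016; Słoczyński, 2022). The implicit design appears to supply a remedy. A researcher who runs (1.1) already believes in a parametric propensity score. She could estimate it and reweight toward the average treatment effect (ATE), with no new assumption.

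This paper asks when that remedy exists. We grant that the implicit design is exactly right, that assignments are independent, that overlap is strict, and that outcomes are bounded. We fix the $n\times K$ matrix of controls, which includes a constant, and allow any estimator. We then ask:

(Q1) For these particular controls, how accurately can the ATE be estimated?

(Q2) When the ATE is out of reach, which other weighted effects can be estimated?

(Q3) Is the difficulty peculiar to the linear probability model?

For (Q1), the answer can be read from the diagonal of the hat matrix. Let $N(t)$ count the units with leverage above $t$, and let $R$ be the minimax root mean squared error for the ATE. For every $\epsilon>0$ and every matrix of controls,

$$\frac1{\sqrt n}+n^{-\epsilon}\,\frac{N(A_\epsilon/\log n)}{n}\ \lesssim\ R\ \lesssim\ \frac1{\sqrt n}+\frac{N(c/\log n)}{n}.$$

If leverage is evenly spread, the ATE can be estimated at the parametric rate with a small multiple of $n/\log n$ controls. If $K$ grows faster than $n/\log n$, it cannot be estimated at any polynomial rate, however the controls are arranged. The regression, meanwhile, estimates its own weighted average at the parametric rate as long as $K/n$ stays away from one.

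For (Q2), suppose that $K$ is proportional to $n$, and write the desired weights as $\pi(1-\pi)q(\pi)$. A polynomial rate is possible only if $q$ extends to an entire function of finite order. If the controls stay well conditioned after a small share of units is deleted, as Gaussian controls do, the minimax exponent is exactly $1/\max\{2,\operatorname{ord}(q)\}$. The extended weights must therefore vanish at zero and at one, even if every propensity score is known to lie between $0.49$ and $0.51$. In this sense the factor $\pi(1-\pi)$ comes from the design, and no choice of estimator removes it.

For (Q3), the lower bound for the ATE holds for every entire link function, including the probit. By Picard's theorem such a link equals zero or one somewhere in the complex plane, and that failure of overlap is enough.

This paper is closest to Zeng *et al.* (2024), who study a discrete covariate under random sampling. They prove a lower bound for the ATE by moment matching, and they obtain a faster rate for the variance-weighted effect when the covariate distribution is known. Tan and Syrgkanis (2026) supply a matching upper bound for the ATE, and Lee and Weidner (2021) use polynomials in the propensity score to bound effects by pooling small groups of similar units. These arguments rely on cells or groups, and the lower bound concerns a least favorable covariate distribution. Our bounds hold for each matrix of controls, including those in which no two units are alike.

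For general covariates under random sampling, Cattaneo, Jansson and Ma (2019) correct two-step estimators when $K=O(\sqrt n)$, and Su *et al.* (2023) reach roughly $n^{2/3}$ covariates with a logistic propensity score. Higher-order influence functions allow nearly linear dimension under conditions on the covariate distribution (Robins *et al.*, 2008; Liu *et al.*, 2017). Celentano and Wainwright (2023) treat proportional dimension with a linear outcome model. Variance weights are also known to minimize an asymptotic variance (Crump *et al.*, 2006; Goldsmith-Pinkham, Hull and Kolesár, 2024). Under strict overlap that advantage is a constant factor, whereas here it concerns the rate.

Several of our tools are borrowed. Lower bounds by polynomial approximation go back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Nemirovski (2000) estimates smooth functionals by multiplying independent estimates, and Stefanski (1989) connects entire functions to unbiased estimation under normal noise. To apply these ideas to an arbitrary fixed matrix, we use restricted invertibility (Bourgain and Tzafriri, 1987) and the solution of the Kadison–Singer problem (Marcus, Spielman and Srivastava, 2015).

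Section 2 sets up the problem and states the main results. Section 3 gives the estimators and the general lower bound behind them. Section 4 treats probit designs, continuous controls, and fixed effects, and Section 5 concludes. Proofs are in the appendices.

## 2. Implicit designs and learnable estimands

There are $n\ge3$ units. Unit $i$ has fixed controls $x_i\in\mathbb R^K$ and fixed potential outcomes $y_i(0),y_i(1)$. We observe $W_i\in\{0,1\}$ and $Y_i=y_i(W_i)$. The matrix $X$ with rows $x_i'$ has rank $K$, and its column space $\mathcal X$ contains the constant vector. Write $X_F$ for the rows in a set $F$, and $H$ for the orthogonal projection onto $\mathcal X$. The *leverage* of unit $i$ is $h_i=H_{ii}$, and

$$N(t)=\#\{i:h_i>t\}.$$

Fix $\eta\in(0,1/2)$ throughout.

**Assumption 2.1.** *(i) The $W_i$ are independent, with $\mathrm P(W_i=1)=\pi_i\in(\eta,1-\eta)$. (ii) The vector $\pi$ lies in $\mathcal X$. (iii) $|y_i(w)|\le1$ for all $i$ and $w$.*

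Part (ii) is the implicit design of (1.1) (Chen, 2024, Proposition 4.1).

### 2.1. Weighted effects and their potential weights

**Definition 2.1** (Weighted effect)**.** For a bounded function $g$ on $(\eta,1-\eta)$, let

$$\tau_g=\frac1n\sum_{i=1}^n g(\pi_i)\{y_i(1)-y_i(0)\}.$$

Its *potential weights* are $\rho(p,1)=g(p)/p$ and $\rho(p,0)=-g(p)/(1-p)$. Their difference is

$$q(p)=\rho(p,1)-\rho(p,0)=\frac{g(p)}{p(1-p)}.$$

The name follows Chen (2024): if $\pi$ were known, $n^{-1}\sum_i\rho(\pi_i,W_i)Y_i$ would be unbiased for $\tau_g$. The ATE has $g=1$, and variance weighting has $q=1$.

**Definition 2.2** (Minimax error)**.** Let

$$R_g(X)=\inf_{\hat\tau}\ \sup_{\pi,y}\ \{\mathbb E(\hat\tau-\tau_g)^2\}^{1/2},$$

where the supremum is over populations satisfying Assumption 2.1. The estimator may be randomized and may depend on $X$, $g$, and $\eta$. Write $R(X)$ when $g=1$. Given matrices $X_n$ with $K_n$ columns, one for each large $n$, we say that $\tau_g$ admits a *polynomial rate* if $R_g(X_n)=O(n^{-a})$ for some $a>0$.

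**Example 2.1** (The regression itself)**.** The following standard calculation is our benchmark. Let $\xi=W-\pi$ and $D=\operatorname{diag}(y_i(1)-y_i(0))$, so that $Y=\mathbb EY+D\xi$. Since $(I-H)\pi=0$, the least squares coefficient in (1.1) is

$$\frac{\xi'(I-H)\,\mathbb EY+\xi'(I-H)D\xi}{\xi'(I-H)\xi}.$$

The numerator and denominator have variance $O(n)$, because their coefficient arrays have sums of squares $O(n)$. The denominator has mean at least $\eta(1-\eta)(n-K)$. If $K/n$ stays away from one, the coefficient is therefore within $O_P(n^{-1/2})$ of the average effect with weights proportional to $(1-h_i)\pi_i(1-\pi_i)$. This holds for every $X$. ■

### 2.2. Leverage and the average treatment effect

Our first theorem answers (Q1).

**Theorem 2.1.** *(i) There are $c,C>0$, depending only on $\eta$, such that for every $n$ and $X$,*

$$R(X)\le C\left\{\frac1{\sqrt n}+\frac{N(c/\log n)}{n}\right\}.$$

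*(ii) For every $\epsilon>0$ there are $A,c'>0$, depending only on $\eta$ and $\epsilon$, such that for every $n$ and $X$,*

$$R(X)\ge c'\left\{\frac1{\sqrt n}+n^{-\epsilon}\,\frac{N(A/\log n)}{n}\right\}.$$

**Corollary 2.2.** *Along any sequence $X_n$:*

*(i) The ATE admits a polynomial rate if and only if $N(A/\log n)=O(n^{1-b})$ for some $A,b>0$.*

*(ii) If $\max_ih_i\le c/\log n$, with $c$ as in Theorem 2.1(i), then $R(X_n)\asymp n^{-1/2}$.*

*(iii) If $K_n\log n/n\to\infty$, then $R(X_n)=n^{-o(1)}$.*

Average leverage is $K/n$. When the largest leverage is within a constant factor of the average, parts (ii) and (iii) place the transition at $K\asymp n/\log n$.

### 2.3. Weights that remain learnable

An entire function $f$ has *order* equal to the infimum of the $b>0$ for which $|f(z)|\le\exp(|z|^b)$ at all large $|z|$. Polynomials have order zero. If $q$ is the restriction of an entire function, let $\operatorname{ord}(q)$ be the order of that function. Otherwise set $\operatorname{ord}(q)=\infty$.

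**Definition 2.3** (Stable controls)**.** For $\gamma\in(0,1/2]$, the matrix $X$ is *$\gamma$-stable* if $X_U'X_U\succeq\gamma X'X$ whenever $U$ omits at most $\gamma n$ units.

Stability allows every leverage to be of constant size; see Proposition 4.2. The next theorem answers (Q2).

**Theorem 2.3.** *Suppose that $K_n\ge\alpha n$ for some $\alpha>0$. Let $g$ be bounded and not identically zero.*

*(i) For every such sequence $X_n$,*

$$\liminf_{n\to\infty}\frac{-\log R_g(X_n)}{\log n}\le\frac1{\max\{2,\operatorname{ord}(q)\}}. \tag{2.1}$$

*Moreover, $R(X_n)\ge\exp(-C\log n/\log\log n)$ for large $n$, where $C$ depends on $\eta$ and $\alpha$.*

*(ii) If the $X_n$ are $\gamma$-stable for a fixed $\gamma$, then (2.1) is an equality, and $R_g(X_n)=O(n^{-1/2})$ when $\operatorname{ord}(q)<2$. Moreover, $R(X_n)\le\exp(-c\log n/\log\log n)$ for large $n$, where $c>0$ depends on $\eta$ and $\gamma$.*

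With proportionally many stable controls, the ATE can thus be estimated consistently, but more slowly than any power of $n$. This also shows that the factor $n^{-\epsilon}$ in Theorem 2.1(ii) cannot be replaced by a constant.

**Remark 2.1** (Normalized weights)**.** If $\inf g>0$, Theorem 2.3 also holds for $\tau_g/\bar g$, where $\bar g=n^{-1}\sum_ig(\pi_i)$. For the upper bounds, estimate $\bar g$ by running the same estimator on the outcome $Y=W$ and truncating to $[\inf g,\sup g]$. The lower bounds either use a known constant design or compare populations in which $\tau_g$ has opposite signs. Both arguments survive division by $\bar g$. ■

**Remark 2.2** (The worst case)**.** The supremum in Definition 2.2 is taken after $X$ is fixed, as is usual in design-based analysis. Our lower bounds need not hold if one restricts how outcomes depend on controls, or if one averages over random controls with the coefficients held fixed. ■

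## 3. Estimating nonlinear potential weights

Under variance weighting the potential weights are $w-\pi_i$. They are linear in $\pi_i$, so one unbiased prediction of $\pi_i$ from the other units suffices. Under the ATE they involve

$$\frac1{\pi_i}=\sum_{k\ge0}(1-\pi_i)^k.$$

Root-$n$ accuracy takes on the order of $\log n$ terms, and the $k$th term calls for $k$ separate predictions. Roughly speaking, leverage $h_i$ leaves room for $1/h_i$ accurate ones.

### 3.1. Balanced folds

Fix $\delta\le\eta^2/400$, and let $B=\{i:h_i>\delta\}$. Let $L$ be the largest power of two with $L\delta\le\eta^2/200$. By Lemma B.1, the units outside $B$ can be split into folds $F_1,\dots,F_L$, depending only on $X$, so that each matrix

$$G_l=X_B'X_B+L\,X_{F_l}'X_{F_l}$$

lies between $\frac12X'X$ and $\frac32X'X$. Each fold gives an unbiased estimate of the design,

$$\hat\pi^{(l)}=XG_l^{-1}\big(X_B'W_B+L\,X_{F_l}'W_{F_l}\big).$$

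The high-leverage units enter every fit, since some directions may be identified by them alone. Reading fold indices modulo $L$, set

$$\hat\mu_1=\frac1n\sum_{m=1}^L\sum_{i\in F_m}W_iY_i\sum_{k=0}^{L-1}\prod_{s=1}^k\big(1-\hat\pi_i^{(m+s)}\big).$$

Define $\hat\mu_0$ in the same way with $1-W$ in place of $W$, including in the fitted values. Let $\hat\tau_\delta=\hat\mu_1-\hat\mu_0$. For $\delta>\eta^2/400$, let $\hat\tau_\delta=0$.

**Proposition 3.1.** *There are $c,C>0$, depending only on $\eta$, such that under Assumption 2.1, for every $X$ and $\delta>0$,*

$$\{\mathbb E(\hat\tau_\delta-\tau_1)^2\}^{1/2}\le C\big\{n^{-1/2}+N(\delta)/n+e^{-c/\delta}\big\}.$$

### 3.2. Sequential folds

When $K$ is proportional to $n$, only boundedly many disjoint folds can have full rank. We instead invert the Gram matrix of all units not yet used.

Given $k\ge0$, let $m=\lfloor\gamma n/(k+1)\rfloor$. Draw disjoint sets $F_0,\dots,F_k$ of size $m$ uniformly at random, independently of the data. Let $U_l$ be the complement of $F_0\cup\dots\cup F_{l-1}$, and put

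$$\tilde\pi^{(l)}=\frac{|U_l|}{m}\,X(X_{U_l}'X_{U_l})^{-1}X_{F_l}'W_{F_l},\qquad T_k=\frac1m\sum_{i\in F_0}W_iY_i\prod_{l=1}^k\tilde\pi_i^{(l)}.$$

**Proposition 3.2.** *Suppose that Assumption 2.1 holds, $X$ is $\gamma$-stable, and $k+1\le\gamma n$. Then*

$$\mathbb ET_k=\frac1n\sum_i\pi_i^{k+1}y_i(1),\qquad\operatorname{Var}(T_k)\le\frac1n\left\{\frac{5(k+1)}{\gamma^2}\right\}^{k+1}.$$

*Replacing $W_iY_i$ by $(1-W_i)Y_i$ gives an unbiased estimator of $n^{-1}\sum_i(1-\pi_i)\pi_i^ky_i(0)$ with the same variance bound.*

### 3.3. Limits of any estimator

Both constructions replace the potential weights by polynomials. We now show that the resulting approximation error cannot be avoided. It costs nothing to allow a link function.

Call $\psi$ an *entire link* if it is a nonconstant entire function that is real on $\mathbb R$ and takes some value in $(\eta,1-\eta)$ there. Let $R_g^\psi(X)$ be the minimax error when Assumption 2.1(ii) is replaced by $\pi_i=\psi(s_i)$ with $s\in\mathcal X$. The identity link recovers $R_g(X)$.

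An interval $I=[s_0-a,s_0+a]$, with $a>0$, is *admissible* if $\psi$ maps $[s_0-9a,s_0+9a]$ into $(\eta,1-\eta)$. For such an interval, let

$$E_r(\varphi)=\inf_{\deg P\le r}\ \sup_{I}|\varphi-P|,\qquad M(\lambda)=\max\{|\psi'(z)|:z\in\mathbb C,\ |z-s_0|\le9a+3\lambda\}.$$

Finally, let $\Lambda_n=\exp\{-C_0(\log\log n)^2\}$, where $C_0$ is a universal constant fixed in Lemma B.2. Note that $\Lambda_n=n^{-o(1)}$.

**Proposition 3.3.** *Fix $\eta$, a bounded $g$, an entire link $\psi$, and an admissible interval. There are $c,n_0>0$, depending only on these, with the following property. Suppose that $n\ge n_0$, $\delta\in[1/\log n,1]$, $\lambda\ge4a$, and the integer $r\ge0$ satisfy*

$$\sqrt n\,\Big(\frac{2a}{\lambda}\Big)^{r}\exp\Big\{\frac{8\lambda^2M(\lambda)^2}{\eta\delta}\Big\}\le\frac1{20}. \tag{3.1}$$

*Then, for every $X$,*

$$R_g^\psi(X)\ge c\,\Lambda_n\,\frac{N(\delta)}n\,E_r(q\circ\psi).$$

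The proof first shows that every matrix of controls contains many high-leverage units whose propensity scores can be moved separately, by amounts of constant size, without violating overlap elsewhere. Moving one of them still changes the treatment probabilities of other units. But the likelihood of those other treatments is almost a polynomial of degree $r$ in the amount moved. Outcomes that are orthogonal to such polynomials can then change $\tau_g$ without being detected.

## 4. Applications and examples

### 4.1. Probit and other links

A researcher who distrusts the linear probability model might assume a probit instead. This does not remove the difficulty, which answers (Q3).

**Theorem 4.1.** *Theorem 2.1(ii) and Corollary 2.2(iii) hold with $R_1^\psi$ in place of $R$ for every entire link $\psi$, with constants that also depend on $\psi$. In particular, they hold for the probit link and for the complementary log-log link $1-\exp(-e^s)$.*

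The logistic link is not entire, and its inverse propensity weights $1+e^{\pm s}$ have no poles. We make no claim about it.

### 4.2. Continuous controls

**Proposition 4.2.** *Let $X_n$ consist of a constant and $K_n-1$ columns of independent standard normal entries, where $K_n\le\bar\alpha n$ and $\bar\alpha<1$. There is $\gamma>0$, depending only on $\bar\alpha$, such that almost surely $X_n$ is $\gamma$-stable for all large $n$.*

Both parts of Theorem 2.3 therefore apply to Gaussian controls when $K_n/n$ converges to a limit in $(0,1)$. Table 1 lists the consequences.

| Estimand | Weight $g(p)$ | $\operatorname{ord}(q)$ | Minimax exponent |
|---|---|---|---|
| Variance-weighted effect | $p(1-p)$ | $0$ | $1/2$ |
| Tapered effect, integer $k\ge1$ | $p(1-p)e^{-(2p-1)^{2k}}$ | $2k$ | $1/(2k)$ |
| ATE | $1$ | $\infty$ | $0$ |
| Effect on the treated | $p$ | $\infty$ | $0$ |
| Trimmed effect, $\eta<t<1/2$ | $\mathbb 1(t\le p\le1-t)$ | $\infty$ | $0$ |

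TABLE 1. Minimax exponents under linear designs with proportionally many stable controls.

### 4.3. Fixed effects

With one set of fixed effects, $h_i$ is the reciprocal of the size of unit $i$'s group. With two sets, view each observation as an edge in a bipartite multigraph. Then $h_i$ is the effective resistance of that edge. By Corollary 2.2(i), the ATE admits a polynomial rate exactly when all but a polynomially small share of edges have resistance $O(1/\log n)$. The same criterion, stated in terms of leverage, covers any mixture of fixed effects, group-specific slopes, and continuous controls.

## 5. Discussion and conclusion

The implicit design of a regression says what one must believe about treatment assignment. This paper studies which effects that belief allows one to estimate. We close with two implications and some limitations.

*A diagnostic for reweighting.* Leverages can be computed before treatments or outcomes are seen. If nearly all of them are well below $1/\log n$, the design that justifies the regression also supports accurate estimation of the ATE. If a fixed share of them is far above $1/\log n$, no weighting, matching, or doubly robust procedure attains a polynomial rate on the strength of that design alone. Our constants are conservative, so the results identify a scale rather than a numerical cutoff.

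*A reason for the regression's weights.* With proportionally many controls, every propensity-based weighting that admits a polynomial rate is an entire multiple of $\pi(1-\pi)$. A researcher who wants the ATE at such a rate needs a further assumption, such as an outcome model or a smaller model of assignment.

*What remains open.* We do not determine the exact exponent when leverages are of order $1/\log n$. For nonlinear links we prove only the lower bound. Our upper bounds use independent assignment and come without a limiting distribution, and we use only the existence of the balanced folds.

## Appendix A. Proofs

We prove the propositions of Section 3 first, using the lemmas in Appendix B. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

### A.1. Proof of Proposition 3.1

For $\delta>\eta^2/400$ the claim follows from $|\tau_1|\le2$. Otherwise $L>\eta^2/(400\delta)$. By symmetry it suffices to treat $\hat\mu_1$. Normalize $X'X=I$, so that $\|x_i\|^2=h_i$. Since $L\delta<1/800$, Lemma B.1 gives

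$$\|G_l^{-1}\|\le2,\qquad\|X_{F_l}\|^2\le2/L.$$

*Step 1: the two errors in a fit.* With $\xi=W-\pi$, we have $\hat\pi^{(l)}=\pi+b^{(l)}+e^{(l)}$, where

$$b^{(l)}=XG_l^{-1}X_B'\xi_B,\qquad e^{(l)}=L\,XG_l^{-1}X_{F_l}'\xi_{F_l}.$$

Since $LX_{F_l}'X_{F_l}\preceq G_l$, we have $\operatorname{Cov}(e^{(l)})\preceq(L/4)XG_l^{-1}X'\preceq(L/2)XX'$. Hence, for $i\notin B$ and every $m$,

$$\operatorname{Var}(e_i^{(l)})\le L\delta,\qquad\operatorname{Cov}(e^{(l)}_{F_m})\preceq I. \tag{A.1}$$

Put $\beta_{il}=\|X_BG_l^{-1}x_i\|$ for $i\notin B$. Using $X_B'X_B\preceq G_l$ and $\|X_B\|_F^2\le|B|$,

$$\beta_{il}^2\le2\delta,\qquad\sum_{i\in F_m}\beta_{il}^2=\|X_BG_l^{-1}X_{F_m}'\|_F^2\le\frac{8|B|}L. \tag{A.2}$$

Symmetrization and Khintchine's inequality give $\|b_i^{(l)}\|_p\le\sqrt p\,\beta_{il}$ for $p\ge2$.

Let $Z_{il}=1-\eta+|b_i^{(l)}|+\sqrt{L\delta}$ and $\kappa=1-\eta/2$. Then

$$\mathbb E[(1-\hat\pi_i^{(l)})^2\mid W_B]\le Z_{il}^2,\qquad\|Z_{il}\|_{8L}\le1-\eta+5\sqrt{L\delta}\le\kappa. \tag{A.3}$$

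By Hölder's inequality, a product of $j\le L$ of the $Z_{il}$ has $L^4$ norm at most $\kappa^j$.

For $0\le k<L$, define

$$A_{mk}=\sum_{i\in F_m}W_iy_i(1)\prod_{s=1}^k(1-\hat\pi_i^{(m+s)}),\qquad A_k=\sum_mA_{mk},\qquad\bar A_k=\sum_{i\notin B}\pi_iy_i(1)(1-\pi_i)^k.$$

*Step 2: variance given $W_B$.* Given $W_B$, the variable $A_{mk}$ depends on the $k+1$ independent blocks $W_{F_m},\dots,W_{F_{m+k}}$ and is affine in each. The Efron–Stein inequality over blocks, with (A.1) and (A.3), gives

$$\operatorname{Var}(A_{mk}\mid W_B)\le\sum_{i\in F_m}\Big\{\prod_{s=1}^kZ_{i,m+s}^2+\sum_{s=1}^k\prod_{s'\ne s}Z_{i,m+s'}^2\Big\}.$$

The right side has mean at most $(k+1)\kappa^{2k-2}|F_m|$. The variables $A_{mk}$ and $A_{m'k}$ are conditionally independent unless $m$ and $m'$ are within cyclic distance $k$. Therefore

$$\mathbb E\operatorname{Var}(A_k\mid W_B)\le(2k+1)(k+1)\kappa^{2k-2}n.$$

*Step 3: mean given $W_B$.* We have

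$$\mathbb E[A_k\mid W_B]=\sum_m\sum_{i\in F_m}\pi_iy_i(1)\prod_{s=1}^k(1-\pi_i-b_i^{(m+s)}).$$

Write $u=1-\pi_i$ and $b_s=b_i^{(m+s)}$. Telescoping twice,

$$\prod_{s=1}^k(u-b_s)=u^k-u^{k-1}\sum_sb_s+\sum_{s<s'}b_sb_{s'}\,u^{k-1-s}\prod_{s''<s}(u-b_{s''}).$$

The first term contributes $\bar A_k$.

For fixed $m$ and $s$, the second term contributes $v'X_{F_m}G_{m+s}^{-1}X_B'\xi_B$, where $v$ is nonrandom and has entries bounded by $\kappa^{k-1}$. Its $L^2$ norm is at most $\kappa^{k-1}(2|F_m|/L)^{1/2}$. The sum over $m$ and $s$ is at most $k\kappa^{k-1}\sqrt{2n}$.

Each summand in the third term has $L^2$ norm at most

$$\|b_s\|_8\,\|b_{s'}\|_8\,\kappa^{k-2}\le8\beta_{i,m+s}\beta_{i,m+s'}\kappa^{k-2}.$$

By Cauchy–Schwarz and (A.2), the total over $i,m,s,s'$ is at most $32k^2\kappa^{k-2}|B|$.

*Step 4: summing the series.* Steps 2 and 3 give $\|A_k-\bar A_k\|_2\le C(k+1)^2\kappa^k(\sqrt n+|B|)$, which is summable in $k$. Also $\hat\mu_1=n^{-1}\sum_{k<L}A_k$, and

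$$\sum_{k<L}\bar A_k=\sum_{i\notin B}y_i(1)\{1-(1-\pi_i)^L\}.$$

Hence $\|\hat\mu_1-n^{-1}\sum_iy_i(1)\|_2\le C(n^{-1/2}+|B|/n)+(1-\eta)^L$. Since $|B|=N(\delta)$, the claim follows. □

### A.2. Proof of Proposition 3.2

Let $\mathcal F_l$ be generated by $F_0,\dots,F_l$ and the treatments in those sets, with $\mathcal F_{-1}$ trivial. Given $\mathcal F_{l-1}$, the treatments in $U_l$ keep their original law, and $F_l$ is a simple random sample from $U_l$ independent of them.

For an $\mathcal F_{l-1}$-measurable vector $v$, the variable $(|U_l|/m)\sum_{i\in F_l}v_iW_i$ thus has conditional mean $\sum_{i\in U_l}v_i\pi_i$. Sampling contributes at most $(n/m)\|v_{U_l}\|^2$ to its conditional variance, and treatment assignment at most $\|v_{U_l}\|^2/4$. Since $\pi\in\mathcal X$ and $X$ is stable, for $l\ge1$ we obtain $\mathbb E[\tilde\pi^{(l)}\mid\mathcal F_{l-1}]=\pi$ and

$$\operatorname{Cov}(\tilde\pi^{(l)}\mid\mathcal F_{l-1})\preceq\frac{2n}mX(X_{U_l}'X_{U_l})^{-1}X'\preceq\Gamma I,\qquad\Gamma=\frac{2n}{\gamma m}.$$

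It follows that

$$\mathbb E[T_k\mid\mathcal F_l]=\frac1m\sum_{i\in F_0}W_iy_i(1)\,\pi_i^{k-l}\prod_{s=1}^l\tilde\pi_i^{(s)}.$$

At $l=0$, this has the stated mean and variance at most $2/m$. Since $\mathbb E[(\tilde\pi_i^{(s)})^2\mid\mathcal F_{s-1}]\le1+\Gamma$, the $l$th martingale increment has second moment at most $\Gamma(1+\Gamma)^{l-1}/m$. Summing gives $\operatorname{Var}(T_k)\le2(1+\Gamma)^k/m$. The stated bound follows from $m\ge\gamma n/\{2(k+1)\}$. The argument for the control arm is the same. □

### A.3. Proof of Proposition 3.3

If $q\circ\psi$ vanishes on $I$, there is nothing to prove. Otherwise Lemma B.4 gives $R_g^\psi(X)\ge cn^{-1/2}$. Since $E_r(q\circ\psi)$ is bounded, we may assume $N(\delta)\ge\sqrt n$. Take $S$ and $V=V^\sharp+V^\flat$ from Lemma B.2. All entries of $V$ are at most 3 in absolute value.

Since $q=\rho(\cdot,1)-\rho(\cdot,0)$, we may relabel the arms so that $\varphi(s)=g(\psi(s))/\psi(s)$ satisfies $E_r(\varphi)\ge E_r(q\circ\psi)/2$. We may assume this is positive. Lemma B.3(i) gives a finitely supported signed measure $\nu$ on $I$, of total variation one, that annihilates polynomials of degree at most $r$ and has $\int\varphi\,d\nu\ge E_r(\varphi)/2$. Let $\chi(z)$ be the sign of $\nu$ at $z$.

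*Step 1: a random design.* Draw $z_j$, $j\in S$, independently from $|\nu|$, and let $\bar z\in I$ be their common expectation. Put

$$s=\bar z\mathbf 1+V(z-\bar z\mathbf 1)\in\mathcal X.$$

Then $s_j=z_j$ for $j\in S$. Let $\mathcal G$ be the event that every coordinate of $V^\flat(z-\bar z\mathbf 1)$ is at most $2a$ in absolute value. Hoeffding's inequality gives $\mathrm P(\mathcal G^c)\le2n\exp(-2\log^2n)$.

On $\mathcal G$, even after any one $z_j$ is replaced by another point of $I$, every $i$ satisfies

$$|s_i-s_0|\le a+4a+2a+2a/\log n\le9a.$$

Set $\pi_i=\psi(s_i)$ if $|s_i-s_0|\le9a$, and $\pi_i=1/2$ otherwise. On $\mathcal G$, this design belongs to the model.

*Step 2: random outcomes.* For $\theta\in[-1,1]$, let $u_j=\theta\eta\chi(z_j)/2$. Given $z$, draw independent signs $y_j(1)$, $j\in S$, with means $u_j/\pi_j$. Set all other potential outcomes to zero.

The data reduce to $O_j=W_jY_j$ for $j\in S$ and $W_i$ for $i\notin S$. These are independent given $z$, and

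$$\mathrm P(O_j=\pm1\mid z)=(\pi_j\pm u_j)/2.$$

Let $P_\theta$ be the marginal law of the data.

*Step 3: $P_1$ and $P_{-1}$ are close.* Let $f$ be a function of the data with values in $[0,1]$, and put

$$D_j(z)=\tfrac12\big\{\mathbb E_\theta[f\mid z,O_j=1]-\mathbb E_\theta[f\mid z,O_j=-1]\big\}.$$

Write $z^{j\to\zeta}$ for $z$ with $z_j$ replaced by $\zeta$. Differentiating the product law and using $\chi\,d|\nu|=d\nu$,

$$\frac d{d\theta}\mathbb E_\theta f=\frac\eta2\sum_{j\in S}\mathbb E[\chi(z_j)D_j(z)]=\frac\eta2\,\mathbb E\sum_{j\in S}\int D_j(z^{j\to\zeta})\,\nu(d\zeta). \tag{A.4}$$

The event $\mathcal G^c$ contributes at most $n\mathrm P(\mathcal G^c)=o(1)$.

Fix $z\in\mathcal G$. Replacing $z_j$ by $\zeta\in I$ leaves the law of $O_k$ unchanged for $k\ne j$, because the rows of $V$ indexed by $S$ form the identity. It multiplies the law of $(W_i)_{i\notin S}$ by

$$\mathcal L_j(\zeta)=\prod_{i\notin S}\Big[1+\big\{\psi(s_i+V_{ij}(\zeta-z_j))-\pi_i\big\}\frac{W_i-\pi_i}{\pi_i(1-\pi_i)}\Big].$$

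With $\sigma_j=O_j/(\pi_j+O_ju_j)$, we therefore have

$$D_j(z^{j\to\zeta})=\mathbb E_\theta[f\,\sigma_j\,\mathcal L_j(\zeta)\mid z].$$

Given $z$, the $\sigma_j$ are independent of each other and of $(W_i)_{i\notin S}$. They have mean zero and are bounded by $2/\eta$. The variables $\sigma_j\int\mathcal L_j\,d\nu$ are thus orthogonal. By Cauchy–Schwarz, with norms taken given $z$,

$$\frac\eta2\Big|\sum_{j\in S}\int D_j(z^{j\to\zeta})\,\nu(d\zeta)\Big|\le\Big(\sum_{j\in S}\Big\|\int\mathcal L_j\,d\nu\Big\|_2^2\Big)^{1/2}. \tag{A.5}$$

The function $\mathcal L_j$ is entire in $\zeta$. For complex $\zeta$ with $|\zeta-z_j|\le\lambda$,

$$\|\mathcal L_j(\zeta)\|_2^2=\prod_{i\notin S}\Big[1+\frac{|\psi(s_i+V_{ij}(\zeta-z_j))-\pi_i|^2}{\pi_i(1-\pi_i)}\Big]\le\exp\Big\{\frac{16\lambda^2M(\lambda)^2}{\eta\delta}\Big\},$$

where we used $\sum_iV_{ij}^2\le8/\delta$ and $\pi_i(1-\pi_i)\ge\eta/2$. By Cauchy's estimate, the $k$th Taylor coefficient of $\mathcal L_j$ at $z_j$ has norm at most $\lambda^{-k}\exp\{8\lambda^2M(\lambda)^2/(\eta\delta)\}$.

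The measure $\nu$ annihilates the terms with $k\le r$, and $|\zeta-z_j|\le2a\le\lambda/2$ on $I$. Hence

$$\Big\|\int\mathcal L_j\,d\nu\Big\|_2\le\Big(\frac{2a}\lambda\Big)^r\exp\Big\{\frac{8\lambda^2M(\lambda)^2}{\eta\delta}\Big\}.$$

By (3.1) and (A.5), the derivative in (A.4) is at most $1/20+o(1)$ in absolute value. Integrating over $\theta$, the total variation distance between $P_1$ and $P_{-1}$ is at most $1/8$ for large $n$.

*Step 4: the estimands are far apart.* The sum $n\tau_g=\sum_{j\in S}g(\psi(z_j))y_j(1)$ has independent terms, each with mean $\theta\mu$, where

$$\mu=\frac\eta2\int\varphi\,d\nu\ge\frac\eta8E_r(q\circ\psi).$$

If $|S|\mu^2<64\sup g^2$, then $|S|\mu/n\le Cn^{-1/2}\le C'R_g^\psi(X)$.

Otherwise, Chebyshev's inequality gives $\theta\tau_g\ge|S|\mu/(2n)$ with probability at least $15/16$, for $\theta=\pm1$. By Step 3, any estimator has $\theta\hat\tau\le0$ with probability at least $7/16$ for one of these two values of $\theta$. For that value and large $n$, with probability at least $1/4$ the event $\mathcal G$ holds and $|\hat\tau-\tau_g|\ge|S|\mu/(2n)$. Thus $R_g^\psi(X)\ge|S|\mu/(4n)$.

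In both cases the claim follows from $|S|\ge\Lambda_nN(\delta)$. □

### A.4. Proofs of Theorem 2.1, Corollary 2.2, and Theorem 4.1

Theorem 2.1(i) is Proposition 3.1 with $\delta$ a sufficiently small multiple of $1/\log n$.

For the lower bound, let $\psi$ be any entire link, possibly the identity, and fix an admissible interval. For $g=1$, Lemma B.3(iii) gives $E_r(q\circ\psi)\ge e^{-C_1(r+1)}$. Make the following choices in order:

- Take $r=\lfloor\epsilon\log n/(2C_1)\rfloor$, so that $E_r(q\circ\psi)\ge e^{-C_1}n^{-\epsilon/2}$.
- Take a constant $\lambda\ge4a$ so large that $(2a/\lambda)^r\le n^{-2}$ for large $n$.
- Take $A\ge\max\{1,8\lambda^2M(\lambda)^2/\eta\}$ and $\delta=A/\log n$.

The left side of (3.1) is then at most $n^{-1/2}$. Since $\Lambda_n\ge n^{-\epsilon/2}$ for large $n$, Proposition 3.3 gives $R_1^\psi(X)\ge cn^{-\epsilon}N(A/\log n)/n$. Lemma B.4 supplies the term $n^{-1/2}$, and it covers the finitely many remaining $n$ after the constant is reduced. This proves Theorem 2.1(ii) for every entire link.

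In Corollary 2.2(i), sufficiency follows from Proposition 3.1 with $\delta=A/\log n$. For necessity, if $R(X_n)=O(n^{-a})$, apply Theorem 2.1(ii) with $\epsilon=a/2$. Part (ii) is immediate.

For part (iii), note that $K=\sum_ih_i\le N(\delta)+n\delta$. For each fixed $A$, it follows that $N(A/\log n)\ge n/\log n$ eventually. So $R_1^\psi(X_n)\ge c'n^{-\epsilon}/\log n$ eventually, for every $\epsilon>0$, while $R_1^\psi(X_n)\le2$. This proves part (iii) for every entire link, and completes the proof of Theorem 4.1. □

### A.5. Proof of Theorem 2.3

(i) Take the identity link, so that $M(\lambda)=1$. Take $\delta=\alpha/2$, so that $N(\delta)\ge\alpha n/2$. Fix an admissible interval and put $\lambda=\sqrt r$. For large $r$, condition (3.1) holds whenever

$$n\le n_r:=\lfloor(r/C_2)^r/400\rfloor,$$

where $C_2=4a^2\exp\{16/(\eta\delta)\}$. Note that $\log n_r\sim r\log r$. Proposition 3.3 gives

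$$E_r(q)\le n_r^{o(1)}R_g(X_{n_r}).$$

Suppose that the left side of (2.1) exceeds $1/b$ for some finite $b>0$. Then $E_r(q)\le r^{-r/b}$ for large $r$. By Lemma B.3(ii), $q$ agrees on the interval with an entire function of order at most $b$. Every point of $(\eta,1-\eta)$ is the center of an admissible interval, so by the identity theorem these entire functions coincide. Hence $\operatorname{ord}(q)\le b$. The left side of (2.1) is also at most $1/2$ by Lemma B.4, and (2.1) follows.

For the ATE, take $r=\lceil2\log n/\log\log n\rceil$. Then $n\le n_r$ for large $n$. Proposition 3.3 and Lemma B.3(iii) give $R(X_n)\ge c\Lambda_ne^{-C_1(r+1)}$, which is the stated bound.

(ii) If $\operatorname{ord}(q)=\infty$, equality in (2.1) holds because $R_g$ is bounded. Otherwise fix $b>\operatorname{ord}(q)$. The potential weights $(1-p)q(p)$ and $-pq(p)$ are entire of order less than $b$. Their Taylor coefficients at zero therefore satisfy $|a_k|\le Ck^{-k/b}$, with $0^0=1$.

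Let $r$ be the largest integer with $r^r\le n$. Then $r^r=n^{1-o(1)}$ and $C^r=n^{o(1)}$. In each arm, use the estimator $\sum_{k\le r}a_kT_k$. By Proposition 3.2 and Minkowski's inequality, the total error is at most

$$C\sum_{k>r}k^{-k/b}+n^{-1/2}\sum_{k\le r}C^{k+1}k^{k(1/2-1/b)}.$$

The first term is at most $n^{-1/b+o(1)}$. If $b>2$, so is the second, and letting $b$ decrease to $\max\{2,\operatorname{ord}(q)\}$ gives equality in (2.1). If $b<2$, the series in the second term converges, so the whole bound is $O(n^{-1/2})$.

For the ATE, replace the potential weights by $\sum_{k\le r}(1-p)^k$ and $-\sum_{k\le r}p^k$, now with $r=\lfloor\log n/(2\log\log n)\rfloor$. The absolute coefficients of each polynomial sum to at most $2^{r+1}$. The bias is at most $2(1-\eta)^{r+1}$, and by Proposition 3.2 the standard deviation is at most $n^{-1/4+o(1)}$. □

### A.6. Proof of Proposition 4.2

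Write $X=[\mathbf 1,Z]$. The case $K=1$ is trivial. We use Theorem II.13 of Davidson and Szarek (2001): for a standard Gaussian $m\times k$ matrix with $m\ge k$, each of the events $\sigma_{\min}\le\sqrt m-\sqrt k-t$ and $\sigma_{\max}\ge\sqrt m+\sqrt k+t$ has probability at most $e^{-t^2/2}$.

Let $c_0=(1-\sqrt{\bar\alpha})/3$, and fix a set $U$ that omits $\lfloor\gamma n\rfloor$ units. In a suitable orthonormal basis, the column-centered $Z_U$ is a standard Gaussian $(|U|-1)\times(K-1)$ matrix. For small $\gamma$ and large $n$, its least singular value exceeds $c_0\sqrt n$ except with probability $e^{-c_0^2n/2}$. There are at most $(e/\gamma)^{\gamma n}$ such sets. For small $\gamma$, the bound therefore holds for all of them, and $\|Z\|\le3\sqrt n$, except with exponentially small probability.

On that event, any $v=a\mathbf 1+Zb$ satisfies

$$c_0\sqrt n\,\|b\|\le\|v_U\|,\qquad|a|\sqrt{n/2}\le\|v_U\|+3\sqrt n\,\|b\|.$$

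Hence $\|v\|\le C\|v_U\|$, where $C$ depends only on $c_0$. The same holds for larger sets $U$. Reduce $\gamma$ so that $\gamma\le C^{-2}$, and apply the Borel–Cantelli lemma. □

## Appendix B. Auxiliary results

### B.1. Balanced partitions

We use the following form of the Kadison–Singer theorem, due to Kyng, Luh and Song (2020). For any finite family of vectors $u_i$, there are signs $\varepsilon_i$ such that

$$\Big\|\sum_i\varepsilon_iu_iu_i'\Big\|\le4\,\Big\|\sum_i\|u_i\|^2u_iu_i'\Big\|^{1/2}. \tag{B.1}$$

Applying such a result repeatedly is a known device; see Nitzan, Olevskii and Ulanovskii (2016).

**Lemma B.1.** *Suppose that $X'X=I$ and that $h_i\le\delta$ for all $i$ in a set $F$. Let $L$ be a power of two with $L\delta\le1/800$. Then $F$ can be split into sets $F_1,\dots,F_L$, possibly empty, with $\|LX_{F_l}'X_{F_l}-X_F'X_F\|\le1/2$ for all $l$.*

*Proof.* Split each cell in two by the signs in (B.1), and repeat $\log_2L$ times. To a cell $J$ at depth $d$, attach the matrix $2^dX_J'X_J$. If this matrix has norm at most 2, the matrix of each child differs from it by at most $4(2^{d+1}\delta)^{1/2}$. Over all depths, these bounds sum to at most $14\sqrt{L\delta}\le1/2$. Since $\|X_F'X_F\|\le1$, induction shows that every attached matrix has norm at most $3/2$, and the claim follows. □

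### B.2. Directions that move one unit at a time

We use restricted invertibility in the form given by Spielman and Srivastava (2012). If a matrix $U$ has $m$ columns of unit length, then some set of at least $\lfloor m/(4\|U\|^2)\rfloor$ of its columns has Gram matrix $\succeq I/4$.

**Lemma B.2.** *There are universal constants $C_0$ and $n_0$ with the following property. Let $n\ge n_0$, $\delta\in[1/\log n,1]$, and $N(\delta)\ge\sqrt n$. Then there are a set $S$ of at least $\Lambda_nN(\delta)$ units and a matrix $V\in\mathbb R^{n\times S}$ with columns in $\mathcal X$ such that:*

*(i) The rows of $V$ indexed by $S$ form the identity matrix.*

*(ii) Every column of $V$ has squared norm at most $8/\delta$.*

*(iii) $V=V^\sharp+V^\flat$, where each row of $V^\sharp$ has at most one nonzero entry, of absolute value at most 2, and each row of $V^\flat$ has norm at most $1/\log n$.*

*Proof.* Write $\ell=\log n$.

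*Step 1: equalize leverage.* Let $k\ge0$ be the least integer with $N(2^{k+1}\delta)\le(\delta/4)N(2^k\delta)$. It exists because $N(t)=0$ for $t\ge1$. Put $t=2^k\delta$ and $m=N(t)$. By minimality, $m\ge(\delta/4)^kN(\delta)>0$. Hence $t<1$, $k\le\log_2\ell$, and

$$m\ge(4\ell)^{-\log_2\ell}N(\delta). \tag{B.2}$$

Let $Q$ be the orthogonal projection onto $\{v\in\mathcal X:v_i=0\text{ whenever }h_i>2t\}$. Then $Q\preceq H$, every $Q_{ii}$ is at most $2t$, and

$$\operatorname{tr}(H-Q)\le N(2t)\le tm/4.$$

A unit with $h_j>t$ and $Q_{jj}<t/2$ adds more than $t/2$ to this trace. So $S_1=\{j:Q_{jj}\ge t/2\}$ has at least $m/2$ elements. For $j\in S_1$ and any $i$, we have $|Q_{ij}|\le(Q_{ii}Q_{jj})^{1/2}\le2Q_{jj}$.

*Step 2: make the columns well conditioned.* The columns $Q_{\cdot j}/\sqrt{Q_{jj}}$, $j\in S_1$, have unit length and form a matrix of squared norm at most $2/t$. Restricted invertibility gives $S_2\subset S_1$ with $|S_2|\ge\lfloor tm/16\rfloor$ and $Q_{S_2S_2}\succeq(t/8)I$.

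*Step 3: thin the columns.* Call an entry of $Q$ *large* if its absolute value exceeds $t/\ell^2$. Each row and column of $Q$ has squared norm at most $2t$, so it has at most $d=2\ell^4/t\le2\ell^5$ large entries. A greedy choice gives $S_3\subset S_2$, with $|S_3|\ge|S_2|/d^2$, such that no row has large entries in two columns of $S_3$.

Form $S$ by keeping each element of $S_3$ independently with probability $1/d$. For each row $i$, the variable

$$Z_i=\frac{\ell^4}{t^2}\sum_{j\in S}Q_{ij}^2\,\mathbb 1(Q_{ij}\text{ is not large})$$

is a sum of independent terms in $[0,1]$, with mean at most one. Thus $\mathbb Ee^{Z_i}\le e^{e-1}$ and $\mathrm P(Z_i>2\ell)\le6/n^2$. Also $|S_3|/d\to\infty$ uniformly, by (B.2) and $N(\delta)\ge\sqrt n$. For large $n$, we can therefore fix $S$ with $|S|\ge|S_3|/(2d)$ and $Z_i\le2\ell$ for every $i$.

Steps 2 and 3 lose only a fixed power of $\ell$. So (B.2) gives $|S|\ge\Lambda_nN(\delta)$ for a universal $C_0$.

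*Step 4: interpolate.* Let $V=Q_{\cdot S}Q_{SS}^{-1}$. Part (i) is immediate. Part (ii) follows from $V'V=Q_{SS}^{-1}\preceq(8/t)I$.

Write $Q_{\cdot S}=P+E$, where $P$ holds the large entries. Each row of $E$ has norm at most $\sqrt2\,t\ell^{-3/2}$. The diagonal entries $Q_{jj}$, $j\in S$, are large, so $Q_{SS}=D+E_S$, where $D=\operatorname{diag}(Q_{jj})_{j\in S}$ and $E_S$ collects the rows of $E$ in $S$.

Put $V^\sharp=PD^{-1}$. It has at most one nonzero entry in each row, of absolute value at most 2 by Step 1. Finally,

$$V^\flat=V-V^\sharp=(E-V^\sharp E_S)\,Q_{SS}^{-1}.$$

Each of its rows has norm at most $24\sqrt2\,\ell^{-3/2}$, which is below $1/\ell$ for large $n$. □

### B.3. Polynomial approximation

Parts (i) and (ii) below are classical; for (ii) see Varga (1968). We use two facts from potential theory (Ransford, 1995).

The first is Bernstein's lemma. A polynomial $P$ of degree at most $r$ satisfies

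$$|P(z)|\le\{C(1+|z|)\}^r\sup_I|P|\qquad(z\in\mathbb C), \tag{B.3}$$

where $C$ depends only on $I$.

The second is the two-constants theorem. Let an open disc contain $I$ and a point $z_*\notin I$. There is $\omega\in(0,1)$ such that every entire $f$ satisfies $|f(z_*)|\le(\sup_I|f|)^\omega(\sup_{\text{disc}}|f|)^{1-\omega}$.

**Lemma B.3.** *Let $\varphi$ be a bounded function on $I$.*

*(i) If $E_r(\varphi)>0$, there is a finitely supported signed measure $\nu$ on $I$, of total variation one, that annihilates polynomials of degree at most $r$ and has $\int\varphi\,d\nu\ge E_r(\varphi)/2$.*

*(ii) If $E_r(\varphi)\le r^{-r/b}$ for all large $r$, then $\varphi$ is the restriction of an entire function of order at most $b$.*

*(iii) If $\psi$ is an entire link and $I$ is admissible, there is $C_1>0$ such that $E_r\big(1/\{\psi(1-\psi)\}\big)\ge e^{-C_1(r+1)}$ for all $r$.*

*Proof.* (i) For $x\in I$, consider the closed set of polynomials of degree at most $r$ with $|P(x)-\varphi(x)|\le E_r(\varphi)/2$. The intersection of these sets over any $r+1$ distinct points is compact, and the intersection over all of $I$ is empty. So the intersection over some finite set is empty. On that set, $\varphi$ is at distance at least $E_r(\varphi)/2$ from the polynomials. Duality between $\ell^\infty$ and $\ell^1$ gives $\nu$.

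(ii) Let $P_r$ be best approximations. By (B.3), for large $r$,

$$|P_{r+1}(z)-P_r(z)|\le2r^{-r/b}\{C(1+|z|)\}^{r+1}.$$

So $P_r$ converges locally uniformly on $\mathbb C$ to an entire extension of $\varphi$. Its order is at most that of $\sum_rr^{-r/b}z^r$, which is $b$.

(iii) By Picard's theorem, $\psi(z_*)\in\{0,1\}$ for some $z_*\in\mathbb C$, and $z_*\notin I$. Let $P_r$ be a best approximation, with error $E_r$, and put $f=\psi(1-\psi)P_r-1$. Then $|f|\le E_r$ on $I$ and $|f(z_*)|=1$. The $P_r$ are uniformly bounded on $I$, so (B.3) gives $|f|\le e^{C(r+1)}$ on a fixed disc containing $I$ and $z_*$. The two-constants theorem yields $1\le E_r^{\,\omega}e^{C(r+1)}$. □

### B.4. The parametric bound

**Lemma B.4.** *Suppose that $p=\psi(s)\in(\eta,1-\eta)$ for some real $s$. Then $R_g^\psi(X)\ge|g(p)|\sqrt{(1-p)/n}$ for every $X$.*

*Proof.* Take the constant design $\pi_i=p$, set $y_i(0)=0$, and let the $y_i(1)$ be independent uniform signs. The signs of untreated units are not observed. The posterior variance of $\tau_g$ is therefore $g(p)^2\sum_i(1-W_i)/n^2$, whose mean is $g(p)^2(1-p)/n$. □
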